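\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}

\title{Sharp R\'enyi Residual Bounds for Approximate Bayesian Filters}
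\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximate Bayesian filter repeatedly replaces the exact update of its belief by a simpler distribution. We determine when the size of these replacements controls the distance to the exact posterior. Suppose that the transition contracts KL divergence to the filter's belief by a factor $1-\gamma$, and that each replacement costs at most $\delta$ in expected R\'enyi divergence of order $\alpha$. The worst-case long-run KL error is exactly $\delta(\alpha-1)/(\alpha\gamma-1)$ if $\alpha>1/\gamma$, and is infinite otherwise. The upper bound requires no Doeblin condition and no stability of the exact filter. We extend it to R\'enyi error and to residuals controlled only on a trust region. We then obtain a second-order, size-independent error bound for Boyen--Koller filtering, and a Bernstein--von Mises theorem for online learning of a drifting parameter over exponentially long horizons.
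\end{abstract}

\tableofcontents

\section{Introduction}

We consider sequential inference of a hidden state $X_t$ from observations $Y_1,Y_2,\dots$. Given the past, $X_t$ is drawn from a kernel $T_t(X_{t-1},\cdot)$, and $Y_t$ is then drawn from a density $g_t(X_t,\cdot)$. This setting includes dynamic Bayesian networks, skill rating, and Bayesian online learning under concept drift. The posterior $\mu_t$ of $X_t$ given $Y_1,\dots,Y_t$ satisfies
\begin{equation}\label{eq:exact}
\mu_t(dx)\propto g_t(x,Y_t)\,(\mu_{t-1}T_t)(dx).
\end{equation}

The recursion \eqref{eq:exact} is rarely tractable. Practical methods keep a belief $\nu_t$ in a simple family, such as Gaussian or product measures. The exact update of the previous belief,
\begin{equation}\label{eq:update}
\hat\nu_t(dx)\propto g_t(x,Y_t)\,(\nu_{t-1}T_t)(dx),
\end{equation}
generally lies outside the family and is replaced by a member $\nu_t$. Assumed density filtering \citep{opper,bk98}, projection filters \citep{brigo}, and extended Kalman methods for online learning \citep{fahrmeir,ollivier} all work in this way.

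The discrepancy between $\hat\nu_t$ and $\nu_t$ is the \emph{residual}. It is determined by one step of the algorithm and does not involve $\mu_t$. The basic question is the following.
\begin{quote}
Which residuals guarantee that $\nu_t$ stays close to $\mu_t$ at all times, and by how much can they be amplified?
\end{quote}

\citet{bk98} showed that a stochastic transition contracts the Kullback--Leibler (KL) error, and that conditioning does not increase it on average. Since KL divergence has no triangle inequality, their argument cannot use the residual $\KL(\hat\nu_t\|\nu_t)$. They assume instead a bound on $\E_{\mu_t}\log(d\hat\nu_t/d\nu_t)$, which involves the unknown posterior. One can replace this expectation by a supremum, but the supremum is infinite even for two Gaussians that differ by an arbitrarily small translation. To our knowledge, it has remained unknown which weaker residuals suffice under contraction alone.

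We answer this question on the scale of R\'enyi divergences, which runs from KL divergence at order $1$ to the supremum at order $\infty$. Write
\[
\delta_t(\alpha)=\cR_\alpha(\hat\nu_t\|\nu_t).
\]
There is a critical order, equal to the reciprocal of the contraction rate. Above it, small residuals guarantee accuracy forever. Below it, a filter can lose the posterior completely while its expected residuals stay arbitrarily small.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*]
\item Theorem~\ref{thm:kl} bounds the KL error uniformly in time by residuals of any order $\alpha>1/\gamma$, where $\gamma$ is the contraction rate. Theorem~\ref{thm:renyi} bounds the R\'enyi error of order $q$ when $\alpha>q/\gamma$, and allows the tails of $\hat\nu_t$ to be left out of the residual. Theorem~\ref{thm:sharp} shows that neither threshold can be lowered and that the KL constant is exact.
\item For Boyen--Koller filtering of $n$ components with coupling strength $\varepsilon$, Corollary~\ref{cor:bk} gives KL error $O(\varepsilon^2)$ per component, uniformly in $n$ and $t$. In the worst case, no product approximation has a better order.
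\item For a parameter in $\R^d$ that drifts by Gaussian increments of size $\sigma$, Theorem~\ref{thm:bvm} shows that the online Laplace filter has mean squared total variation error $O(d^2\sigma+te^{-c/\sigma})$ as long as its own covariance stays of order $\sigma$. The likelihood need not be log-concave, and the design may be adaptive.
\end{itemize}
All guarantees are averages over observations generated by the model. We make no claim for arbitrary observation sequences.

\paragraph{Related work.}
The closest result is that of \citet{bk98}, whose bound with the supremum residual is the case $\alpha=\infty$ of Theorem~\ref{thm:kl}. The behavior of relative entropy under conditioning was also used by \citet{clark} to study wrongly initialized filters.

A second approach propagates one-step errors in the Hilbert projective metric \citep{legland,cantelobre}. \citet{cohen} obtain computable error bounds of this kind for finite-state chains in continuous time. These results hold pathwise. In discrete time they rest on two-sided mixing bounds on the kernel, which fail for Gaussian transitions on $\R^d$ \citep{kunsch} and typically degrade exponentially with the number of components. Noncompact models have been treated under further structural conditions on the model, particularly for particle approximations \citep{whiteley,delmoral}. For Gaussian and ensemble filters, \citet{carrillo} and \citet{calvello} bound the error by the non-Gaussianity of the exact filter, with constants that depend on the horizon. Our hypotheses concern only the transition and the approximate beliefs.

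For factored filters, \citet{bk99} study how weak interaction limits the dependence between components. \citet{rvh14,rvh15} prove local error bounds that are uniform in time and size, assuming two-sided local mixing and sufficiently weak interaction. For online learning, \citet{lee} prove a Bernstein--von Mises theorem with a static parameter, and \citet{picard} studies the efficiency of the extended Kalman filter for diffusions with small noise.

The proof of Theorem~\ref{thm:renyi} uses hypercontractivity to recover the R\'enyi order lost in a weak triangle inequality. This device is used by \citet{xin} for Langevin dynamics with moving targets, building on \citet{chewi}. \citet{kook} uses hypercontractivity for a similar purpose in annealing. In filtering, both measures are also conditioned on random data, which can increase their divergence on a given observation. We handle this by tracking the expected $L^q$ norm of their density ratio.

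\section{Preliminaries}

\paragraph{The model.}
The state space $\cX$ and the observation space are standard Borel, $X_0\sim\mu_0$, and $\cF_t=\sigma(Y_1,\dots,Y_t)$. The densities $g_t$ are positive and are taken with respect to a $\sigma$-finite measure $dy$. Both $T_t$ and $g_t$ may depend on $Y_1,\dots,Y_{t-1}$, so adaptively chosen actions and covariates are allowed. An \emph{approximate filter} is any $(\cF_t)$-adapted sequence of probability measures $\nu_t$. We write $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

\paragraph{R\'enyi divergence.}
For a finite measure $\mu$ and a probability measure $\nu$, put
\[
\|\mu/\nu\|_q=\Bigl\|\frac{d\mu}{d\nu}\Bigr\|_{L^q(\nu)},\qquad \theta_q=1-\frac1q,
\]
with $\|\mu/\nu\|_q=\infty$ if $\mu\not\ll\nu$. When $\mu$ is a probability measure, $\cR_q(\mu\|\nu)=\theta_q^{-1}\log\|\mu/\nu\|_q$ for $q\in(1,\infty]$, and $\cR_1=\KL$. Applying the same Markov kernel to both measures does not increase these quantities. We need the usual monotonicity and weak triangle inequalities (see, e.g., \citealp{mironov}) in a form that permits missing mass.

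\begin{lemma}\label{lem:basic}
Let $\nu,\hat\nu$ be probability measures, let $\mu$ have mass at most one, and let $p,q,r,\alpha\in(1,\infty)$.
\begin{enumerate}[label=(\roman*)]
\item If $p\le q$, then $\|\mu/\nu\|_p\le\|\mu/\nu\|_q^{\theta_p/\theta_q}$.
\item If $\theta_q=\theta_r\theta_\alpha$ and $B$ is measurable, then
$\|\one_B\mu/\nu\|_q\le\|\mu/\hat\nu\|_r\,\|\one_B\hat\nu/\nu\|_\alpha^{\theta_r}$.
\item If $\mu$ has mass one, then
$\KL(\mu\|\nu)\le\theta_\alpha^{-1}\KL(\mu\|\hat\nu)+\cR_\alpha(\hat\nu\|\nu)$. This also holds for $\alpha=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that the terms on the right are finite. Part (i) is interpolation between $L^1$ and $L^q$. For (ii), two applications of H\"older's inequality give, for $f\ge0$,
\[
\int_Bf\,d\mu
\le\|\mu/\hat\nu\|_r\Bigl(\int_Bf^{1/\theta_r}d\hat\nu\Bigr)^{\theta_r}
\le\|\mu/\hat\nu\|_r\,\|\one_B\hat\nu/\nu\|_\alpha^{\theta_r}\,\|f\|_{L^{1/\theta_q}(\nu)},
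\]
and the claim follows by duality. For (iii), let $w=d\hat\nu/d\nu$, so that $\KL(\mu\|\nu)=\KL(\mu\|\hat\nu)+\E_\mu\log w$. The case $\alpha=\infty$ is immediate. For finite $\alpha$, use the Donsker--Varadhan inequality
$(\alpha-1)\E_\mu\log w\le\KL(\mu\|\hat\nu)+\log\E_{\hat\nu}w^{\alpha-1}$.
\end{proof}

\paragraph{Log-Sobolev inequality.}
We say that $\pi$ satisfies $\mathrm{LSI}(C)$ on $\R^d$ if $\operatorname{Ent}_\pi(f^2)\le2C\,\E_\pi|\nabla f|^2$ for all smooth $f$. This holds when $\pi\propto e^{-V}$ with $\nabla^2V\succeq I/C$, and also when such a measure is conditioned on a convex set. An $L$-Lipschitz map multiplies the constant by at most $L^2$, and convolution with $\cN(0,sI)$ adds at most $s$. Under $\mathrm{LSI}(C)$, the covariance of $\pi$ is at most $CI$, and $\pi(f>\E_\pi f+u)\le e^{-u^2/(2C)}$ for $1$-Lipschitz $f$ and $u\ge0$. Moreover, by \citet{bobkov}, every Lipschitz $f$ satisfies
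\begin{equation}\label{eq:bg}
\E_\pi e^{f-\E_\pi f}\le\E_\pi e^{C|\nabla f|^2}.
\end{equation}

\paragraph{Contraction and hypercontractivity.}
Let $\gamma\in(0,1)$. A pair $(\nu,T)$ is \emph{$\gamma$-contractive} if
\[
\KL(\mu T\|\nu T)\le(1-\gamma)\KL(\mu\|\nu)
\]
for every probability measure $\mu$. It is \emph{$\gamma$-hypercontractive} if, for every finite measure $\mu$,
\[
\|\mu T/\nu T\|_r\le\|\mu/\nu\|_p\qquad\text{whenever }p-1=(1-\gamma)(r-1)>0.
\]
On a finite space, if any two rows of $T$ are within total variation $1-\gamma$, then $(\nu,T)$ is $\gamma$-contractive for every $\nu$ \citep{bk98}. For Gaussian noise we have the following.

\begin{lemma}\label{lem:gauss}
Let $T(x,\cdot)=\cN(\Psi(x),\Sigma)$ with $\Sigma\succ0$. Suppose that the law of $\Sigma^{-1/2}\Psi(X)$, for $X\sim\nu$, satisfies $\mathrm{LSI}(C)$. Then $(\nu,T)$ is $\gamma$-contractive and $\gamma$-hypercontractive with $\gamma=1/(1+C)$.
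\end{lemma}

The linear Gaussian case is due to \citet{nelson}. In general, contraction appears in \citet{chen} and hypercontractivity in \citet{kook}; we recall the computation in Appendix~\ref{app:gauss}. If $\nu=\cN(m,S)$, $\Sigma=\sigma^2I$ and $\Psi$ is $L$-Lipschitz, the lemma gives
\[
\gamma=\frac{\sigma^2}{\sigma^2+L^2\|S\|}.
\]
A Gaussian filter can therefore read $\gamma$ from its own covariance, even when the signal is unstable.

\section{Main Results}

We begin with the KL error, for which it suffices to control the residuals on average. We then treat R\'enyi error and trust regions, and finally show that the conditions on the order are sharp.

\begin{theorem}\label{thm:kl}
Assume that, almost surely, $(\nu_{t-1},T_t)$ is $\gamma$-contractive for every $t$. Let $\alpha\in(1,\infty]$ and $\lambda=(1-\gamma)/\theta_\alpha$. Then
\begin{equation}\label{eq:klrec}
\E\,\KL(\mu_t\|\nu_t)\le\lambda^t\,\KL(\mu_0\|\nu_0)+\sum_{s=1}^t\lambda^{t-s}\,\E\,\delta_s(\alpha).
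\end{equation}
In particular, if $\alpha>1/\gamma$, $\nu_0=\mu_0$ and $\sup_s\E\,\delta_s(\alpha)\le\delta$, then
\begin{equation}\label{eq:kl}
\sup_t\E\,\KL(\mu_t\|\nu_t)\le\frac{\alpha-1}{\alpha\gamma-1}\,\delta,
\end{equation}
where the factor is $1/\gamma$ for $\alpha=\infty$.
\end{theorem}

\begin{proof}
Condition on $\cF_{t-1}$ and consider the joint laws
\[
(\mu_{t-1}T_t)(dx)\,g_t(x,y)\,dy\qquad\text{and}\qquad(\nu_{t-1}T_t)(dx)\,g_t(x,y)\,dy.
\]
The first is the conditional law of $(X_t,Y_t)$. Their conditionals at $y=Y_t$ are $\mu_t$ and $\hat\nu_t$, and their KL divergence equals that of their $x$-marginals. The chain rule and contractivity give
\[
\E[\KL(\mu_t\|\hat\nu_t)\mid\cF_{t-1}]
\le\KL(\mu_{t-1}T_t\|\nu_{t-1}T_t)
\le(1-\gamma)\KL(\mu_{t-1}\|\nu_{t-1}).
\]
By Lemma~\ref{lem:basic}(iii),
\[
\E\,\KL(\mu_t\|\nu_t)\le\lambda\,\E\,\KL(\mu_{t-1}\|\nu_{t-1})+\E\,\delta_t(\alpha).
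\]
Iteration proves \eqref{eq:klrec}. Since $1-\lambda=(\alpha\gamma-1)/(\alpha-1)$, we obtain \eqref{eq:kl}.
\end{proof}

For a Gaussian approximation built from a Taylor expansion, a residual of high order may be infinite because of the far tails. We therefore also consider the residual on a \emph{trust region} $B$,
\[
\delta_t(\alpha,B)=\theta_\alpha^{-1}\log\|\one_B\hat\nu_t/\nu_t\|_\alpha .
\]
To use it, we must show that the true state rarely leaves $B$. A KL bound is too weak for this: it turns $\hat\nu_t(B^c)\le\eta$ into a posterior probability of order $1/\log(1/\eta)$. A R\'enyi bound gives a power of $\eta$, which can be summed over a long horizon.

\begin{theorem}\label{thm:renyi}
Let $\nu_0=\mu_0$, $q>1$, $q/\gamma<\alpha<\infty$, $\delta\ge0$ and $\eta\in[0,1]$. Let the sets $B_t\subseteq\cX$ depend measurably on $Y_1,\dots,Y_t$. Assume that, almost surely and for every $t$,
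\[
(\nu_{t-1},T_t)\text{ is $\gamma$-hypercontractive},\qquad
\delta_t(\alpha,B_t)\le\delta,\qquad
\hat\nu_t(B_t^c)\le\eta .
\]
Define
\[
\lambda_q=\frac{1-\gamma}{1-\gamma+\gamma/q-1/\alpha}<1,\qquad
\Lambda_t=\delta\sum_{s=0}^{t-1}\lambda_q^s .
\]
Then there are adapted measures $\tilde\mu_t\le\mu_t$ such that
\begin{equation}\label{eq:renyi}
\E\|\tilde\mu_t/\nu_t\|_q\le e^{\theta_q\Lambda_t},\qquad
\E[1-\tilde\mu_t(\cX)]\le t\,(e^{\Lambda_t}\eta)^{\theta_q}.
\end{equation}
Consequently:
\begin{enumerate}[label=(\roman*)]
\item If $B_t=\cX$ for all $t$, then $\sup_t\E\,\cR_q(\mu_t\|\nu_t)\le\delta/(1-\lambda_q)$.
\item If $q=2$ and $\alpha=4/\gamma$, then
\begin{equation}\label{eq:tv}
\E\,\TV(\mu_t,\nu_t)^2\le3\delta\min\{t,4/\gamma\}+11\,t\sqrt\eta .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\alpha>q$, we can define $r\in(1,\infty)$ by $\theta_r=\theta_q/\theta_\alpha$. Define $p$ by $p-1=(1-\gamma)(r-1)$. From $1/\theta_p=1+1/(p-1)$ we get $(1-\gamma)/\theta_p=1/\theta_r-\gamma$, and hence
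\[
\frac{\theta_p}{\theta_q}=\frac{1-\gamma}{\theta_\alpha-\gamma\theta_q}=\lambda_q .
\]
In particular, $p<q$.

Let $G_t(y)=\int g_t(x,y)\,(\mu_{t-1}T_t)(dx)$ be the conditional density of $Y_t$ given $\cF_{t-1}$, and define $\hat G_t$ in the same way from $\nu_{t-1}$. Both are positive and almost everywhere finite. Starting from $\tilde\mu_0=\mu_0$, set
\[
\bar\mu_t(dx)=\frac{g_t(x,Y_t)}{G_t(Y_t)}\,(\tilde\mu_{t-1}T_t)(dx),\qquad
\tilde\mu_t=\one_{B_t}\bar\mu_t .
\]
By induction, $\tilde\mu_t\le\bar\mu_t\le\mu_t$. The measure $\tilde\mu_t$ is the part of the posterior carried by paths that have stayed in every trust region. Put
\[
W_t=\|\tilde\mu_t/\nu_t\|_q,\qquad \bar W_t=\|\bar\mu_t/\hat\nu_t\|_r .
\]
We prove $\E W_t\le e^{\theta_q\Lambda_t}$ by induction, starting from $W_0=1$.

\emph{Transition.} Let $f=d(\tilde\mu_{t-1}T_t)/d(\nu_{t-1}T_t)$. Hypercontractivity and Lemma~\ref{lem:basic}(i) give
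\[
\|f\|_{L^r(\nu_{t-1}T_t)}\le\|\tilde\mu_{t-1}/\nu_{t-1}\|_p\le W_{t-1}^{\lambda_q}.
\]

\emph{Conditioning.} Write $\hat\nu_t^y$ for the update \eqref{eq:update} with observation $y$. We have $d\bar\mu_t/d\hat\nu_t=f\,\hat G_t(Y_t)/G_t(Y_t)$. The unknown density $G_t$ cancels when we average the norm over $Y_t$. By Jensen's inequality,
\begin{equation}\label{eq:cond}
\begin{aligned}
\E[\bar W_t\mid\cF_{t-1}]
&=\int\hat G_t(y)\,\|f\|_{L^r(\hat\nu_t^y)}\,dy\\
&\le\Bigl(\int\hat G_t(y)\int f^r\,d\hat\nu_t^y\,dy\Bigr)^{1/r}
=\|f\|_{L^r(\nu_{t-1}T_t)}\le W_{t-1}^{\lambda_q}.
\end{aligned}
\end{equation}

\emph{Replacement.} Lemma~\ref{lem:basic}(ii) gives $W_t\le e^{\theta_q\delta}\bar W_t$. Since $u\mapsto u^{\lambda_q}$ is concave,
\[
\E W_t\le e^{\theta_q\delta}(\E W_{t-1})^{\lambda_q}
\le e^{\theta_q(\delta+\lambda_q\Lambda_{t-1})}=e^{\theta_q\Lambda_t}.
\]
This closes the induction. By \eqref{eq:cond}, we also have $\E\bar W_t\le e^{\theta_q\Lambda_t}$.

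We next bound the missing mass. The definition of $\bar\mu_t$ gives $\E[\bar\mu_t(\cX)\mid\cF_{t-1}]=\tilde\mu_{t-1}(\cX)$. By H\"older's inequality, the mass removed at time $t$ satisfies
\[
\bar\mu_t(B_t^c)\le\bar W_t\,\eta^{\theta_r}\le\bar W_t\,\eta^{\theta_q}.
\]
Taking expectations and summing over time proves \eqref{eq:renyi}, because $\Lambda_t$ is nondecreasing.

In case (i), $\tilde\mu_t=\mu_t$, and the claim follows from $\E\log W_t\le\log\E W_t$.

In case (ii), $1-\lambda_2\ge\gamma/4$, so $\Lambda_t\le\delta\min\{t,4/\gamma\}$. Let $\rho=d\tilde\mu_t/d\nu_t$ and $M=\tilde\mu_t(\cX)\le\min\{1,W_t\}$. Since $\nu_t(A)-\mu_t(A)\le\int_A(1-\rho)\,d\nu_t$ for every $A$,
\[
\TV(\mu_t,\nu_t)^2\le\|1-\rho\|_{L^2(\nu_t)}^2=(W_t^2-M^2)+(1-M)^2 .
\]
If $W_t\le2$, this yields
\[
\TV(\mu_t,\nu_t)^2\le3(W_t-M)+(1-M)=3(W_t-1)+4(1-M).
\]
The last inequality is trivial if $W_t>2$. Hence
\[
\E\,\TV(\mu_t,\nu_t)^2\le3(e^{\Lambda_t/2}-1)+4te^{\Lambda_t/2}\sqrt\eta .
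\]
For $\Lambda_t\le2$ this is at most $3\Lambda_t+11t\sqrt\eta$. For $\Lambda_t>2$, \eqref{eq:tv} is trivial.
\end{proof}

\begin{remark}[Calibration]
In case (i), let $A_t$ be any data-dependent set with $\nu_t(A_t)\le u$. H\"older's inequality and \eqref{eq:renyi} give $\PP(X_t\in A_t)\le(e^{\delta/(1-\lambda_q)}u)^{\theta_q}$ for every $t$. Events that the filter considers very unlikely are therefore unlikely under the true law.
\end{remark}

The next theorem shows that the conditions on $\alpha$ cannot be relaxed.

\begin{theorem}\label{thm:sharp}
Fix $\gamma\in(0,1)$, $\alpha\in(1,\infty)$ and $\delta>0$. All filters below start from $\nu_0=\mu_0$.
\begin{enumerate}[label=(\roman*)]
\item Consider all finite-state models and approximate filters for which every $(\nu_{t-1},T_t)$ is $\gamma$-contractive and $\sup_t\E\,\delta_t(\alpha)\le\delta$. The supremum of $\limsup_t\E\,\KL(\mu_t\|\nu_t)$ over this class equals
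\[
\frac{\alpha-1}{\alpha\gamma-1}\,\delta\quad\text{if }\alpha>1/\gamma,
\qquad\text{and}\qquad+\infty\quad\text{if }\alpha\le1/\gamma .
\]
\item If $\alpha<1/\gamma$, there are a scalar model with a Gaussian random-walk signal and a Gaussian filter such that every $(\nu_{t-1},T_t)$ is $\gamma$-contractive and $\gamma$-hypercontractive, and
\[
\sup_t\E\,\delta_t(\alpha)\le\delta,\qquad\lim_{t\to\infty}\E\,\TV(\mu_t,\nu_t)=1 .
\]
\item If $q>1$ and $\alpha<q/\gamma$, there are a linear Gaussian model and a Gaussian filter such that every $(\nu_{t-1},T_t)$ is $\gamma$-hypercontractive, $\delta_t(\alpha)$ is a finite constant, and $\cR_q(\mu_t\|\nu_t)=\infty$ for all large $t$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. The filter in (ii) is a phase-locked loop, and it fails through the classical mechanism of cycle slips \citep{viterbi}.

By monotonicity in the order, the negative statements in (i) and (ii) also apply to the KL residual. Thus the quantity that assumed density filtering minimizes does not certify its accuracy under contraction. Projection in R\'enyi divergence, in the manner of the $\alpha$-divergence methods of \citet{minka}, does minimize a quantity that controls the error, provided the order exceeds $1/\gamma$.

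\subsection{Example: Boyen--Koller filtering in dynamic Bayesian networks}

Let $x=(x_1,\dots,x_n)$, where each component takes finitely many values and may represent a cluster of variables. Suppose that
\[
T(x,x')=\prod_{i=1}^nT_i(x_{N(i)},x_i'),\qquad g(x,y)=\prod_{i=1}^ng_i(x_i,y_i).
\]
In this subsection the subscripts of $T_i$ and $g_i$ index components. The parent set $N(i)$ contains $i$, and each component belongs to at most $k$ parent sets. The Boyen--Koller filter takes $\nu_t$ to be the product of the marginals of $\hat\nu_t$.

\begin{corollary}\label{cor:bk}
Suppose that there are kernels $T_i^0(x_i,x_i')$ with
\[
e^{-\varepsilon}T_i^0(x_i,x_i')\le T_i(x_{N(i)},x_i')\le e^{\varepsilon}T_i^0(x_i,x_i'),
\]
and that any two rows of each $T_i^0$ are within total variation $1-\gamma_0$, where $\gamma_0\in(0,1)$. If $\nu_0=\mu_0$ is a product measure, then
\[
\sup_t\frac1n\,\E\,\KL(\mu_t\|\nu_t)\le\frac{8k^2\varepsilon^2e^{2k\varepsilon}}{\gamma_0^2}.
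\]
\end{corollary}

\begin{proof}
We first show that $(\nu,T)$ is $\gamma$-contractive with $\gamma=\gamma_0e^{-k\varepsilon}$ for every product measure $\nu=\bigotimes_j\nu^j$. The argument is a variant of the one of \citet{bk98} for compound processes.

Write $T_i=e^{-\varepsilon}T_i^0+(1-e^{-\varepsilon})T_i^1$ for a kernel $T_i^1$, and let each $i$ choose its mixture component independently. Let $J$ be the set of $j$ such that every $i$ with $j\in N(i)$ chooses $T_i^0$. Then $\PP(j\in J)\ge e^{-k\varepsilon}$. Fix the choices. Let $K_j=T_j^0$ for $j\in J$, and let $K_j$ be the identity otherwise. The transition then factors as $K=\bigotimes_jK_j$ followed by another kernel, because $x_j$ enters only through $T_j^0$ when $j\in J$.

Let $X\sim\mu$ and $Z\sim K(X,\cdot)$. Given $X_{<j}$, the variable $Z_j$ is independent of $Z_{<j}$. The chain rule, convexity and the contraction of $T_j^0$ give
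\begin{align*}
\KL(\mu K\|\nu K)
&\le\sum_j\E\,\KL\bigl(\mathrm{Law}(Z_j\mid X_{<j})\,\|\,\nu^jK_j\bigr)\\
&\le\sum_j(1-\gamma_0\one_{j\in J})\,\E\,\KL\bigl(\mathrm{Law}(X_j\mid X_{<j})\,\|\,\nu^j\bigr).
\end{align*}
The expectations in the last line sum to $\KL(\mu\|\nu)$. Averaging over the choices, with data processing and joint convexity, proves the contraction.

We next bound the residual. On pairs $z_i=(x_i,x_i')$, define
\[
\pi_i(z_i)\propto\nu_{t-1}^i(x_i)\,T_i^0(x_i,x_i')\,g_i(x_i',Y_{t,i}),\qquad\pi=\bigotimes_i\pi_i .
\]
On the support of $\pi$, let $U=\sum_i\log(T_i/T_i^0)$ and $\pi^U\propto e^U\pi$. Changing one pair changes $U$ by at most $2k\varepsilon$. Hence the $i$-th marginal of $\pi^U$ is $e^{v_i}\pi_i$, where $v_i$ has oscillation at most $2k\varepsilon$. Let $\bar\pi$ be the product of these marginals. Then $\pi^U\propto e^V\bar\pi$ with $V=U-\sum_iv_i$, and changing one pair changes $V$ by at most $4k\varepsilon$.

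The $x'$-marginals of $\pi^U$ and $\bar\pi$ are $\hat\nu_t$ and $\nu_t$. Data processing, Jensen's inequality and the bounded-differences estimate \citep{mcdiarmid} give
\[
\delta_t(\alpha)\le\cR_\alpha(\pi^U\|\bar\pi)
\le\frac{\log\E_{\bar\pi}e^{\alpha(V-\E_{\bar\pi}V)}}{\alpha-1}
\le\frac{\alpha^2n(4k\varepsilon)^2}{8(\alpha-1)} .
\]
Theorem~\ref{thm:kl} with $\alpha=2/\gamma$ now gives the bound $8nk^2\varepsilon^2/\gamma^2$.
\end{proof}

Since $\nu_t$ is a product measure, the same bound holds for the average KL error of the $n$ marginals. The transition matrices may have zero entries, the observations may be arbitrarily informative, and $\varepsilon$ need not lie below a threshold. Estimating the residual by the oscillation of $V$, as the case $\alpha=\infty$ requires, would give only $O(\varepsilon)$.

\begin{remark}[The order $\varepsilon^2$ is optimal]
Take $n/2$ independent pairs of $\pm1$ variables, uniform initial law, uninformative observations, and $\varepsilon\le1$. Within each pair, let $\E[x_1'\mid x]=x_1/2$ and $\E[x_2'\mid x]=\varepsilon x_1/2$. The hypotheses hold with $k=2$ and $\gamma_0=1/2$. For $t\ge1$ the two variables are centered with correlation $\varepsilon/4$, so their mutual information is at least $\varepsilon^2/32$ by Pinsker's inequality. Hence $\KL(\mu_t\|\nu)\ge n\varepsilon^2/64$ for every product measure $\nu$.
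\end{remark}

\section{Online Laplace approximation with a drifting parameter}

We now apply Theorem~\ref{thm:renyi} to Bayesian online learning under drift. Let
\[
X_t=X_{t-1}+\sigma\xi_t,\qquad\xi_t\sim\cN(0,I_d),\qquad X_0\sim\cN(m_0,C_0),
\]
and write $\ell_t(x)=\log g_t(x,Y_t)$. We assume that $\ell_t\in C^3(\R^d)$ and that, for some $L\ge1$,
\begin{equation}\label{eq:smooth}
\|\nabla^j\ell_t(x)\|_{\mathrm{op}}\le L\qquad\text{for }j=1,2,3,
\end{equation}
for all $t$, all $x$ and all observations. Algorithm~\ref{alg} replaces each log-likelihood by its quadratic expansion at the current mean. For generalized linear models with canonical link, it is the extended Kalman filter of \citet{fahrmeir}.

\begin{algorithm}[htbp]
\caption{Online Laplace filter}\label{alg}
\begin{algorithmic}[1]
\Require Prior $\nu_0=\cN(m_0,C_0)$ and drift size $\sigma$
\For{$t=1,2,\dots$}
\State $S_t\gets C_{t-1}+\sigma^2I$
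\State Observe $Y_t$ and set $H_t\gets-\nabla^2\ell_t(m_{t-1})$
\State $C_t\gets(S_t^{-1}+H_t)^{-1}$ and $m_t\gets m_{t-1}+C_t\nabla\ell_t(m_{t-1})$
\State Output $\nu_t=\cN(m_t,C_t)$
\EndFor
\end{algorithmic}
\end{algorithm}

When each observation carries information of order one, the covariance settles at order $\sigma$, so the filter effectively uses the last $1/\sigma$ observations. For $\kappa\ge1$, define the observable stopping time
\[
\tau=\inf\{t\ge0:\|C_t\|>\kappa\sigma\}.
\]
Section~\ref{sec:verify} gives a condition under which $\tau=\infty$. Throughout this section, put
\begin{equation}\label{eq:params}
s=4\kappa\sigma,\qquad\gamma=\frac{\sigma}{2\kappa},\qquad\alpha=\frac4\gamma,\qquad
A=\alpha^2L^2s^3=2^{12}L^2\kappa^5\sigma .
\end{equation}

\subsection{The residual on a trust region}

\begin{lemma}\label{lem:local}
Assume $Ad\le1/2304$. Let $B_t=\{x:|x-m_t|^2\le s/(64A)\}$ and $\eta=e^{-1/(512A)}$. On $\{t\le\tau\}$, the matrix $C_t$ is positive definite, the pair $(\nu_{t-1},T_t)$ is $\gamma$-hypercontractive, and
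\[
\hat\nu_t(B_t^c)\le\eta,\qquad
\delta_t(\alpha,B_t)\le\frac{1042\,Ad^2}{\alpha-1}+2\eta .
\]
\end{lemma}

\begin{proof}
The assumption implies $\sigma\le1$ and $sL^2\le1$. On $\{t\le\tau\}$ we have $C_{t-1}\preceq\kappa\sigma I$. Lemma~\ref{lem:gauss} applies with $C=1/\gamma-1\ge\kappa/\sigma$ and gives hypercontractivity.

Next, $S_t\preceq(s/2)I$ and $L\le1/s$. The negative log-densities of $\nu_t$ and $\hat\nu_t$ therefore have Hessians at least $I/s$. In particular, $0\prec C_t\preceq sI$, and both measures satisfy $\mathrm{LSI}(s)$. We have $|m_t-m_{t-1}|\le sL\le\sqrt s$. By integration by parts, the mean of $\hat\nu_t$ is $m_{t-1}+S_t\E_{\hat\nu_t}\nabla\ell_t$, which is also within $\sqrt s$ of $m_{t-1}$.

Let $u(x)=|x-m_t|/\sqrt s$ and $R=1/(8\sqrt A)$, so that $B_t=\{u\le R\}$ and $R\ge6\sqrt d$. The preceding bounds give $\E_{\nu_t}u\le\sqrt d$ and $\E_{\hat\nu_t}u\le\sqrt d+2\le R/2$. By concentration,
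\[
\max\{\nu_t(B_t^c),\hat\nu_t(B_t^c)\}\le e^{-R^2/8}=\eta\le\tfrac12 .
\]

Let $\phi$ be $\ell_t$ minus its second-order Taylor polynomial at $m_{t-1}$. Then $\hat\nu_t\propto e^\phi\nu_t$, and
\[
|\nabla\phi(x)|\le\tfrac L2|x-m_{t-1}|^2\le Ls\,(u(x)^2+1).
\]
Let $\pi=\nu_t(\cdot\mid B_t)$, which also satisfies $\mathrm{LSI}(s)$. Jensen's inequality gives $\int e^\phi d\nu_t\ge\nu_t(B_t)e^{\E_\pi\phi}$. Together with \eqref{eq:bg}, this yields
\begin{equation}\label{eq:localres}
\delta_t(\alpha,B_t)
\le\frac{\log\E_\pi e^{\alpha(\phi-\E_\pi\phi)}}{\alpha-1}-\log\nu_t(B_t)
\le\frac{\log\E_\pi e^{A(u^2+1)^2}}{\alpha-1}+2\eta .
\end{equation}

Put $\omega=(u-\sqrt d)_+$. Then $(u^2+1)^2\le2u^4+2\le18d^2+16\omega^4$. On $B_t$ we have $16A\omega^4\le16AR^2\omega^2=\omega^2/4$. Since $e^z\le1+ze^z$,
\[
e^{16A\omega^4}\le1+16A\,\omega^4e^{\omega^2/4}\qquad\text{on }B_t .
\]
Concentration gives $\nu_t(\omega>z)\le e^{-z^2/2}$, and conditioning on $\{u\le R\}$ only decreases this tail. Under $\pi$, the variable $\omega^2/2$ is thus stochastically dominated by a standard exponential variable, so
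\[
\E_\pi[\omega^4e^{\omega^2/4}]\le\int_0^\infty4z^2e^{-z/2}\,dz=64 .
\]
Hence $\log\E_\pi e^{A(u^2+1)^2}\le18Ad^2+1024A\le1042Ad^2$. Substituting in \eqref{eq:localres} finishes the proof.
\end{proof}

\subsection{Accuracy of the algorithm}

\begin{theorem}\label{thm:bvm}
There are universal constants $c,K>0$ such that, under \eqref{eq:smooth} and $L^2\kappa^5\sigma d\le c$, Algorithm~\ref{alg} satisfies, for every $t\ge1$,
\[
\E\bigl[\TV(\mu_t,\nu_t)^2\,\one_{\{t\le\tau\}}\bigr]
\le KL^2\kappa^5d^2\sigma+17\,t\exp\Bigl(-\frac{c}{L^2\kappa^5\sigma}\Bigr).
\]
\end{theorem}

\begin{proof}
The event $\{t>\tau\}$ belongs to $\cF_{t-1}$, so we may modify the model and the filter on it. For $t>\tau$, let $T_t(x,\cdot)=\cN(0,I)$ for all $x$, let the observation be uninformative, and set $\nu_t=\cN(0,I)$ and $B_t=\R^d$. Such a step is $\gamma$-hypercontractive and has zero residual. On $\{t\le\tau\}$, the modification changes neither the law of $(Y_1,\dots,Y_t)$ nor the measures $\mu_t,\nu_t$.

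Take $c=2^{-24}$, so that $Ad\le1/2304$. By Lemma~\ref{lem:local}, the modified model satisfies the hypotheses of Theorem~\ref{thm:renyi}(ii) with $\delta=1042Ad^2/(\alpha-1)+2\eta$. Recall that $4/\gamma=\alpha\ge2$. In \eqref{eq:tv}, bound $\min\{t,\alpha\}$ by $\alpha$ for the first term of $\delta$ and by $t$ for the second. The required expectation is then at most
\[
3\,(2084Ad^2+2t\eta)+11t\sqrt\eta\le6252Ad^2+17\,t\,e^{-1/(1024A)} .
\]
Substituting $A$ from \eqref{eq:params} gives the claim with $K=2^{25}$.
\end{proof}

We have not optimized the constants or the power of $\kappa$. For fixed $L,\kappa,d$, the theorem gives total variation error $O(\sqrt\sigma)$ up to times exponential in $1/\sigma$. With effective sample size $n=1/\sigma$, the first term has the form $d^2/n$ familiar from the static Bernstein--von Mises theorem \citep{katsevich}.

The finite order of the residual is what produces this rate. Bounding $\delta_t(\alpha,B_t)$ by the supremum of the cubic Taylor error, even on a ball of radius $O(\sqrt\sigma)$, gives $O(\sigma^{3/2})$. Through \eqref{eq:tv}, this would yield $O(\sqrt\sigma)$ for the squared error in place of $O(\sigma)$.

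\subsection{Verifying the covariance condition}\label{sec:verify}

The condition $t\le\tau$ can always be checked while the algorithm runs. Under persistent excitation it holds automatically.

\begin{proposition}\label{prop:pe}
Suppose that $H_t\succeq0$ for all $t$, and that for an integer $w\ge1$ and $h\in(0,1]$,
\[
\frac1w\sum_{j=1}^wH_{iw+j}\succeq hI\qquad\text{for all }i\ge0 .
\]
If $C_0\preceq(2\sigma/\sqrt h)I$ and $\sigma\le\sqrt h/(2wL)$, then $\tau=\infty$ for $\kappa=1+2/\sqrt h$.
\end{proposition}

\begin{proof}
The precision evolves by the order-preserving map $J\mapsto(J^{-1}+\sigma^2I)^{-1}+H_t$, and
\[
J-\sigma^2J^2\preceq(J^{-1}+\sigma^2I)^{-1}\preceq J .
\]
Fix the realized matrices $H_t$, and run one block of $w$ steps from $J=j_0I$, where $j_0=\sqrt h/(2\sigma)$. Throughout the block, $\|J\|\le j_0+wL\le\sqrt h/\sigma$, so $\sigma^2J^2\preceq hI$. At the end of the block, $J\succeq j_0I-whI+whI=j_0I$.

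By monotonicity and induction, $C_{iw}\preceq I/j_0$ for every $i$. Within a block, $\|C_t\|$ increases by at most $\sigma^2$ per step. Hence $\|C_t\|\le2\sigma/\sqrt h+w\sigma^2\le\kappa\sigma$.
\end{proof}

\paragraph{Dynamic logistic regression.}
Let $Y_t\in\{-1,1\}$ and
\[
g_t(x,y)=\bigl(1+e^{-y(a_t^\top x-b_t)}\bigr)^{-1},\qquad|a_t|\le1,
\]
where $a_t,b_t$ may depend on past observations. Condition \eqref{eq:smooth} holds with $L=1$, so Theorem~\ref{thm:bvm} applies to every such design.

\paragraph{Adaptive testing and rating.}
In the same model, let $x$ be a vector of skills and $b_t$ the known difficulty of an item or strength of an opponent, as in dynamic rating models \citep{glickman}. Suppose that difficulties are matched to the current estimate, in the sense that $|a_t^\top m_{t-1}-b_t|\le1$. Then $H_t\succeq a_ta_t^\top/6$. If $a_ta_t^\top$ averages to at least $6hI$ over each block of length $w$, the excitation condition of Proposition~\ref{prop:pe} holds. For $C_0$ and $\sigma$ as there, the indicator in Theorem~\ref{thm:bvm} can be dropped.

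\paragraph{The dependence on the horizon is necessary.}
Let $d=1$ and $g_t(x,y)=(1+e^{-y\sin(x-m_{t-1})})^{-1}$. Then \eqref{eq:smooth} holds with a universal $L$, and $H_t=1/4$ for all $t$. Proposition~\ref{prop:pe} gives $\tau=\infty$ for $\kappa=5$, $C_0=\sigma$ and small $\sigma$. The likelihood is periodic, so Lemma~\ref{lem:periodic} below shows that $\E\,\TV(\mu_t,\nu_t)\to1$. Under the hypotheses of Theorem~\ref{thm:bvm}, some dependence on $t$ is therefore unavoidable.

\section{Conclusion}

We have identified the R\'enyi orders at which the residuals of an approximate filter control its long-run KL error, together with the exact amplification factor. Under hypercontractivity, residuals also control the R\'enyi error, and this allows them to be restricted to a trust region. The resulting bounds apply to factored filters of any size and to Gaussian online learning under drift. Our proofs use the fact that the observations come from the model, and we leave the misspecified case open.

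\begin{thebibliography}{99}

\bibitem[Bobkov and G\"otze(1999)]{bobkov}
S.~Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163, 1999.

\bibitem[Boyen and Koller(1998)]{bk98}
X.~Boyen and D.~Koller. Tractable inference for complex stochastic processes. In \emph{UAI}, 1998.

\bibitem[Boyen and Koller(1999)]{bk99}
X.~Boyen and D.~Koller. Exploiting the architecture of dynamic systems. In \emph{AAAI}, 1999.

\bibitem[Brigo et~al.(1999)]{brigo}
D.~Brigo, B.~Hanzon, and F.~Le~Gland. Approximate nonlinear filtering by projection on exponential manifolds of densities. \emph{Bernoulli}, 5, 1999.

\bibitem[Calvello et~al.(2024)]{calvello}
E.~Calvello, P.~Monmarch\'e, A.~M. Stuart, and U.~Vaes. Accuracy of the ensemble Kalman filter in the near-linear setting. arXiv:2409.09800, 2024.

\bibitem[Cantelobre et~al.(2024)]{cantelobre}
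T.~Cantelobre, C.~Ciliberto, B.~Guedj, and A.~Rudi. Closed-form filtering for non-linear systems. arXiv:2402.09796, 2024.

\bibitem[Carrillo et~al.(2022)]{carrillo}
J.~A. Carrillo, F.~Hoffmann, A.~M. Stuart, and U.~Vaes. The mean field ensemble Kalman filter: near-Gaussian setting. arXiv:2212.13239, 2022.

\bibitem[Chen et~al.(2022)]{chen}
Y.~Chen, S.~Chewi, A.~Salim, and A.~Wibisono. Improved analysis for a proximal algorithm for sampling. In \emph{COLT}, 2022.

\bibitem[Chewi et~al.(2022)]{chewi}
S.~Chewi, M.~A. Erdogdu, M.~Li, R.~Shen, and M.~Zhang. Analysis of Langevin Monte Carlo from Poincar\'e to log-Sobolev. In \emph{COLT}, 2022.

\bibitem[Clark et~al.(1999)]{clark}
J.~M.~C. Clark, D.~Ocone, and C.~Coumarbatch. Relative entropy and error bounds for filtering of Markov processes. \emph{Math. Control Signals Systems}, 12, 1999.

\bibitem[Cohen and Fausti(2023)]{cohen}
S.~N. Cohen and E.~Fausti. Exponential contractions and robustness for approximate Wonham filters. arXiv:2305.02256, 2023.

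\bibitem[Del~Moral and Gerber(2026)]{delmoral}
P.~Del~Moral and M.~Gerber. A perturbation theory for Feynman--Kac models and their particle interpretations. arXiv:2610.21587, 2026.

\bibitem[Fahrmeir(1992)]{fahrmeir}
L.~Fahrmeir. Posterior mode estimation by extended Kalman filtering for multivariate dynamic generalized linear models. \emph{J. Amer. Statist. Assoc.}, 87, 1992.

\bibitem[Glickman(1999)]{glickman}
M.~E. Glickman. Parameter estimation in large dynamic paired comparison experiments. \emph{J. R. Stat. Soc. C}, 48, 1999.

\bibitem[Katsevich(2023)]{katsevich}
A.~Katsevich. Improved dimension dependence in the Bernstein--von Mises theorem via a new Laplace approximation bound. arXiv preprint, 2023.

\bibitem[Kook(2025)]{kook}
Y.~Kook. Zeroth-order log-concave sampling. arXiv preprint, 2025.

\bibitem[K\"unsch(2005)]{kunsch}
H.~R. K\"unsch. Recursive Monte Carlo filters: algorithms and theoretical analysis. \emph{Ann. Statist.}, 33, 2005.

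\bibitem[Lee et~al.(2025)]{lee}
J.~Lee, J.~Choi, and M.~Chae. Online Bernstein--von Mises theorem. arXiv preprint, 2025.

\bibitem[Le~Gland and Oudjane(2004)]{legland}
F.~Le~Gland and N.~Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. \emph{Ann. Appl. Probab.}, 14, 2004.

\bibitem[McDiarmid(1989)]{mcdiarmid}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.

\bibitem[Minka(2005)]{minka}
T.~Minka. Divergence measures and message passing. Technical report, Microsoft Research, 2005.

\bibitem[Mironov(2017)]{mironov}
I.~Mironov. R\'enyi differential privacy. In \emph{IEEE CSF}, 2017.

\bibitem[Nelson(1973)]{nelson}
E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.}, 12, 1973.

\bibitem[Ollivier(2018)]{ollivier}
Y.~Ollivier. Online natural gradient as a Kalman filter. \emph{Electron. J. Stat.}, 12, 2018.

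\bibitem[Opper(1998)]{opper}
M.~Opper. A Bayesian approach to on-line learning. In \emph{On-line Learning in Neural Networks}. Cambridge University Press, 1998.

\bibitem[Picard(1991)]{picard}
J.~Picard. Efficiency of the extended Kalman filter for nonlinear systems with small noise. \emph{SIAM J. Appl. Math.}, 51, 1991.

\bibitem[Rebeschini and van Handel(2014)]{rvh14}
P.~Rebeschini and R.~van Handel. Comparison theorems for Gibbs measures. \emph{J. Stat. Phys.}, 157, 2014.

\bibitem[Rebeschini and van Handel(2015)]{rvh15}
P.~Rebeschini and R.~van Handel. Can local particle filters beat the curse of dimensionality? \emph{Ann. Appl. Probab.}, 25, 2015.

\bibitem[Rogozin(1961)]{rogozin}
B.~A. Rogozin. An estimate for concentration functions. \emph{Theory Probab. Appl.}, 6, 1961.

\bibitem[Viterbi(1963)]{viterbi}
A.~J. Viterbi. Phase-locked loop dynamics in the presence of noise by Fokker--Planck techniques. \emph{Proc. IEEE}, 51, 1963.

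\bibitem[Whiteley(2013)]{whiteley}
N.~Whiteley. Stability properties of some particle filters. \emph{Ann. Appl. Probab.}, 23, 2013.

\bibitem[Xin et~al.(2026)]{xin}
Y.~Xin, J.~Zhan, and Z.~Zhang. R\'enyi tracking bounds for Langevin dynamics with moving targets. arXiv preprint, 2026.

\end{thebibliography}

\appendix

\section{Technical appendices}

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

By data processing, it suffices to treat $\Psi(x)=x$ and $\Sigma=I$, with $\nu$ satisfying $\mathrm{LSI}(C)$. First suppose that $d\mu/d\nu$ is bounded above and away from zero. Let $\mu^s,\nu^s$ be the convolutions of $\mu,\nu$ with $\cN(0,sI)$, and let $\rho_s=d\mu^s/d\nu^s$. The ratio $\rho_s$ obeys the same bounds, and the simultaneous heat flow identity \citep{chen} reads
\[
\frac d{ds}\int\Phi(\rho_s)\,d\nu^s=-\frac12\int\Phi''(\rho_s)|\nabla\rho_s|^2\,d\nu^s
\]
for smooth $\Phi$. Set $p_s=1+(p-1)(1+s/C)$ and
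\[
Z_s=\int\rho_s^{p_s}\,d\nu^s,\qquad I_s=\int\rho_s^{p_s-2}|\nabla\rho_s|^2\,d\nu^s .
\]
Since $\nu^s$ satisfies $\mathrm{LSI}(C+s)$,
\[
\frac d{ds}\frac{\log Z_s}{p_s}
=\frac{p_s'\operatorname{Ent}_{\nu^s}(\rho_s^{p_s})}{p_s^2Z_s}-\frac{(p_s-1)I_s}{2Z_s}
\le\frac{I_s}{2Z_s}\bigl(p_s'(C+s)-(p_s-1)\bigr)=0 .
\]
Also $\|\mu^s/\nu^s\|_{p_s}\le\|\mu/\nu\|_{p_s}\to\|\mu/\nu\|_p$ as $s\downarrow0$. Thus $\|\mu^1/\nu^1\|_r\le\|\mu/\nu\|_p$ for $r=p_1$, and $p-1=(1-\gamma)(r-1)$.

For a probability measure $\mu$, this says $\cR_r(\mu^1\|\nu^1)\le(\theta_p/\theta_r)\cR_p(\mu\|\nu)$. Letting $p\downarrow1$ gives KL contraction with factor $1-\gamma$. General densities follow by truncation and lower semicontinuity. \qed

\subsection{Periodic observations}

\begin{lemma}\label{lem:periodic}
Let $X_t$ be a nondegenerate Gaussian random walk on $\R$, and suppose that every $g_t(x,y)$ is $D$-periodic in $x$. If $\nu_t=\cN(m_t,C_t)$ is an approximate filter with $C_t$ bounded by a constant, then $\E\,\TV(\mu_t,\nu_t)\to1$.
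\end{lemma}

\begin{proof}
Let $\Delta_j=X_j-X_{j-1}$, and let $\mathcal G_t$ be generated by $X_0$, the residues $(\Delta_j\bmod D)_{j\le t}$, and $Y_1,\dots,Y_t$. The law of the observations given the path depends only on $X_0$ and these residues. Given $\mathcal G_t$, the increments are therefore independent, and each has its conditional law given its own residue. This law charges every point of a coset of $D\mathbb Z$. Let $a_j<1$ be its largest atom. The $a_j$ are i.i.d., so $\sum_{j\le t}(1-a_j)\to\infty$ almost surely.

By the Kolmogorov--Rogozin inequality \citep{rogozin}, every interval of length $D/2$ contains $X_t$ with conditional probability at most $K_0(\sum_{j\le t}(1-a_j))^{-1/2}$, where $K_0$ is universal. Since $m_t$ is $\mathcal G_t$-measurable, bounded convergence gives $\PP(|X_t-m_t|\le R)\to0$ for each $R$. With $I_t=[m_t-R,m_t+R]$,
\[
\E\,\TV(\mu_t,\nu_t)\ge\E\,\nu_t(I_t)-\PP(X_t\in I_t).
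\]
Let $t\to\infty$ and then $R\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}[Proof of (i)]
The upper bound is Theorem~\ref{thm:kl}. For the lower bound, let $\beta=\alpha/(\alpha-1)$, and fix an integer $n\ge1$ and $D>0$. The states are $0,1,\dots,n,*$, and the chain starts at $*$. From every state it moves to $0$ with probability $\gamma$. Otherwise it moves from $j<n$ to $j+1$, and from $n$ or $*$ to $*$. Any two rows overlap by at least $\gamma$, so every pair $(\nu,T)$ is $\gamma$-contractive. The observations are independent of the state.

Consider the filter
\[
\nu_t(j)=e^{-D}\hat\nu_t(j)^\beta\qquad(0\le j\le n),
\]
with the remaining mass on $*$. In the sum $\sum_x\hat\nu_t(x)^\alpha\nu_t(x)^{1-\alpha}$, each $j$ with $\hat\nu_t(j)>0$ contributes $e^{(\alpha-1)D}$. The state $*$ contributes at most $1$, because $\nu_t(*)\ge\hat\nu_t(*)$. Hence
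\[
\delta_t(\alpha)\le D':=D+\frac{\log(n+2)}{\alpha-1}.
\]
Since $\hat\nu_t(0)\le1$ and $\hat\nu_t(j+1)\le\nu_{t-1}(j)$, induction gives $-\log\nu_t(j)\ge D\sum_{i=0}^j\beta^i$ for $t>j$. For $t>n$ we also have $\mu_t(j)=\gamma(1-\gamma)^j$. The entropy of $\mu_t$ is at most $\log(n+2)$, so
\[
\KL(\mu_t\|\nu_t)\ge DK_n-\log(n+2),\qquad
K_n=\sum_{j=0}^n\gamma(1-\gamma)^j\sum_{i=0}^j\beta^i .
\]

Take $D\ge\delta$, and let $Y_1$ be an independent coin with success probability $\delta/D'$. Run the filter above on success and the exact filter on failure. Then $\E\,\delta_t(\alpha)\le\delta$ for all $t$, and for $t>n$,
\[
\E\,\KL(\mu_t\|\nu_t)\ge\delta\,\frac{DK_n-\log(n+2)}{D'} .
\]
The right side tends to $\delta K_n$ as $D\to\infty$. Finally, $K_n$ increases to $\sum_{i\ge0}(\beta(1-\gamma))^i$. This sum equals $(\alpha-1)/(\alpha\gamma-1)$ if $\alpha\gamma>1$ and is infinite otherwise.
\end{proof}

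\begin{proof}[Proof of (ii)]
Let $v=(1-\gamma)/\gamma$ and $D\ge1$. With independent standard Gaussian variables $\xi_t,\zeta_t$, set
\[
X_0\sim\cN(0,1-\gamma),\qquad X_t=X_{t-1}+\sqrt\gamma\,\xi_t,\qquad
Y_t=(X_t+\sqrt v\,\zeta_t)\bmod D .
\]
Starting from $m_0=0$, let $z_t$ be the representative of $Y_t-m_{t-1}$ modulo $D$ in $[-D/2,D/2)$, and define
\[
m_t=m_{t-1}+\gamma z_t,\qquad\nu_t=\cN(m_t,1-\gamma).
\]
Lemma~\ref{lem:gauss} applies with $C=v$ and gives the rate $\gamma$. Lemma~\ref{lem:periodic} gives $\E\,\TV(\mu_t,\nu_t)\to1$ for every $D$. It remains to show that $\sup_t\E\,\delta_t(\alpha)\to0$ as $D\to\infty$.

The predicted belief is $\cN(m_{t-1},1)$, and Gaussian conditioning gives
\[
\hat\nu_t=\sum_{k\in\mathbb Z}w_k\,\cN(m_t+\gamma kD,\,1-\gamma),\qquad
w_k\propto e^{-\gamma(z_t+kD)^2/2}.
\]
The density of the $k$-th Gaussian relative to $\nu_t$ has $L^\alpha(\nu_t)$ norm $e^{b\gamma k^2D^2/2}$, where $b=(\alpha-1)\gamma/(1-\gamma)$. The hypothesis $\alpha\gamma<1$ is exactly the condition $b<1$. By Minkowski's inequality and $w_k\le w_k/w_0$,
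\[
\|\hat\nu_t/\nu_t\|_\alpha
\le1+\sum_{k\ne0}\exp\Bigl(-\frac{\gamma(1-b)k^2D^2}2+\gamma|k|D|z_t|\Bigr).
\]
If $|z_t|\le(1-b)D/4$, the sum is at most $\sum_{k\ne0}e^{-\gamma(1-b)k^2D^2/4}$, which tends to zero as $D\to\infty$. In all cases, $|z_t|\le D/2$ and
\[
\frac{|k|}2\le\frac{(1-b)k^2}4+\frac1{4(1-b)},
\]
so $\delta_t(\alpha)\le K_1D^2$, with $K_1$ depending only on $\alpha$ and $\gamma$.

We finally bound the probability of a large innovation. Modulo $D$,
\[
z_{t+1}\equiv(1-\gamma)z_t+\sqrt\gamma\,\xi_{t+1}+\sqrt v\,(\zeta_{t+1}-\zeta_t).
\]
Since $z_{t+1}$ has the smallest absolute value in its class,
\[
|z_{t+1}|\le(1-\gamma)|z_t|+|\sqrt\gamma\,\xi_{t+1}+\sqrt v\,(\zeta_{t+1}-\zeta_t)| .
\]
Similarly $|z_1|\le|X_1+\sqrt v\,\zeta_1|$. By Minkowski's inequality, $\sup_t\E z_t^4$ is bounded by a constant depending only on $\gamma$. Thus $\PP(|z_t|>(1-b)D/4)=O(D^{-4})$ uniformly in $t$, and
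\[
\sup_t\E\,\delta_t(\alpha)\le o(1)+O(D^{-2})\qquad\text{as }D\to\infty .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (iii)]
Since $\alpha<q/\gamma$, we have $1-\gamma+\gamma\theta_q>\theta_\alpha$. Choose $v\in(0,\theta_q)$ with $1-\gamma+\gamma v>\theta_\alpha$, and choose $a\in(0,1)$ with $a^2v/(1-a^2)=(1-\gamma)/\gamma$. Let
\[
X_t=aX_{t-1}+\sqrt{1-a^2}\,\xi_t,\qquad\nu_t=\mu_0=\cN(0,v),
\]
with uninformative observations. Lemma~\ref{lem:gauss} gives $\gamma$-hypercontractivity.

For centered Gaussians, $\cR_p(\cN(0,v_1)\|\cN(0,v_2))$ is finite exactly when $v_2/v_1>\theta_p$. The variance of $\hat\nu_t$ is $\hat v=(1-a^2)/\gamma$, and $v/\hat v=1-\gamma+\gamma v>\theta_\alpha$. The residual is therefore a finite constant. The variance of $\mu_t$ tends to $1$ and $v<\theta_q$, so $\cR_q(\mu_t\|\nu_t)=\infty$ for all large $t$.
\end{proof}

\end{document}
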